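\documentclass{llncs}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[noend]{algpseudocode}

\title{Strong Stability in the Student-Project Allocation Problem with Ties:
a Counterexample, and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
Olaosebikan and Manlove stated that, in the Student-Project Allocation problem
with lecturer preferences over Students with Ties ({\sc spa-st}), one can find a
student-optimal strongly stable matching, or report that no strongly stable
matching exists, in $O(m^2)$ time. Here $m$ is the total length of the students'
lists. We show that this is false under their definition: an instance with four
students has strongly stable matchings but no student-optimal one. Moreover,
deciding whether a strongly stable matching exists is NP-complete. We then prove
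the statement for instances in which no student is indifferent between two
projects of the same lecturer, and for all instances under Kamiyama's more
demanding definition of strong stability. In these two cases the running time
improves to $O(nm)$, where $n$ is the number of students. The algorithm is a
single deferred acceptance loop, with no maximum matchings or critical sets, and
its correctness follows from an elementary counting argument.
\end{abstract}

\section{Introduction}

In the \emph{Student-Project Allocation problem}, students are to be assigned to
projects, each project is offered by one lecturer, and both projects and
lecturers have capacities. We consider the variant {\sc spa-st}, in which
students rank projects, lecturers rank students, and all lists may contain ties.
When each lecturer offers a single project, this is the
\emph{Hospitals/Residents problem with Ties} ({\sc hrt}). Roughly speaking, a
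matching is \emph{strongly stable} if no student and lecturer can deviate from it
so that one of them gains and the other does not lose.

\medskip\noindent
\textbf{Existing results in {\sc spa-st}.}
Abraham \emph{et al.}~\cite{AIM07} showed how to find a stable matching in linear
time when there are no ties. Olaosebikan and Manlove~\cite{OM19} defined strong
stability for {\sc spa-st}. Their main theorem~\cite[Theorem~1]{OM19} makes two
assertions about their algorithm:
\begin{itemize}
\item[(A)] it decides in $O(m^2)$ time whether a strongly stable matching exists,
where $m$ is the total length of the students' lists;
\item[(B)] if one exists, every execution finds one that is
\emph{student-optimal}, meaning that no student does better in any other strongly
stable matching.
\end{itemize}
All references to~\cite{OM19} are to the arXiv version of November 2019.

\medskip\noindent
\textbf{Related work.}
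Irving~\cite{Irv94} gave the first algorithm for strong stability, in the
one-to-one case. Irving \emph{et al.}~\cite{IMS03} solved {\sc hrt} in $O(m^2)$
time, and Kavitha \emph{et al.}~\cite{KMMP07} solved it in $O(Cm)$ time, where
$C$ is the total capacity of the hospitals. The work closest to ours is by
Kamiyama~\cite{Kam22}. Building on~\cite{OM19}, he gave a polynomial-time
algorithm for many-to-one strong stability under a matroid constraint, which he
later extended to two matroids~\cite{Kam26}. He noted that his blocking pairs,
when specialised to {\sc spa-st}, differ slightly from those of~\cite{OM19}. We
call the resulting notion \emph{K-stability}.

\medskip\noindent
\textbf{Our contribution.}
The theorem of~\cite{OM19} cannot be proved as stated. Assertion (B) is false
(Theorem~\ref{thm:counter}), and no algorithm satisfies (A) unless
$\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:hard}). Both failures come from
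students who are indifferent between two projects of the same lecturer. We call
an instance \emph{separated} if it has no such student.

We give a new algorithm that satisfies (A) and (B) for strong stability on
separated instances, and for K-stability on all instances
(Theorem~\ref{thm:main}). It runs in $O(nm)$ time, where $n\le m$ is the number
of students. The proof is self-contained, and is considerably shorter than the
arguments in~\cite{OM19} and~\cite{Kam22}. Sect.~\ref{sec:compare} says which of
their steps disappear, and credits the ideas that we borrow.

Sect.~\ref{sec:def} contains the definitions, and Sect.~\ref{sec:negative} the
two negative results. Sect.~\ref{sec:alg} presents the algorithm and proves it
correct. Sect.~\ref{sec:conclusion} ends with an open question.

\section{Preliminary definitions}\label{sec:def}

\subsection{Formal definition of {\sc spa-st}}

An instance consists of students, projects and lecturers. Each project $p$ is
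offered by one lecturer and has a positive integer capacity $c_p$. Each lecturer
$l$ has an integer capacity $d_l$, which lies between the largest capacity and
the total capacity of her projects. Each student lists the projects that she
finds \emph{acceptable}. Each lecturer lists the students who find at least one
of her projects acceptable. A list is a strictly ordered sequence of \emph{ties},
possibly of length one, and its owner is indifferent between the members of a
tie.

Let $E$ be the set of acceptable (student, project) pairs, and let $m=|E|\ge1$.
We ignore anyone and anything not involved in a pair of $E$, so the number $n$ of
students is at most $m$. The pair $(s,p)$ is said to be \emph{at} $p$, and also
\emph{at} the lecturer who offers $p$. For $X\subseteq E$ and a project or
lecturer $v$, let $X[v]$ be the set of pairs of $X$ at $v$. We call $v$
\emph{undersubscribed}, \emph{full} or \emph{oversubscribed} in $X$ when $|X[v]|$
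is below, equal to or above the capacity of $v$.

A set $X\subseteq E$ is \emph{admissible} if no project or lecturer is
oversubscribed in it. A student may occur in several pairs of an admissible set,
and each of these pairs counts towards the capacities. A \emph{matching} is an
admissible set $M$ in which each student occurs at most once. If $(s,p)\in M$, we
write $M(s)=p$ and say that $s$ is \emph{assigned} to $p$ and to its lecturer.

\subsection{Two definitions of strong stability}

\begin{definition}[strong stability \cite{OM19}]\label{def:strong}
\normalfont
Let $M$ be a matching, let $(s,p)\in E\setminus M$, and let $l$ offer $p$. The
pair $(s,p)$ \emph{blocks} $M$ if it satisfies both (1a) and (1b), or both (2a)
and (2b).
\begin{itemize}
\item[(1a)] $s$ is unassigned or prefers $p$ to $M(s)$.
\item[(1b)] One of the following holds:
 \begin{itemize}
 \item[(i)] $p$ and $l$ are undersubscribed;
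 \item[(ii)] $p$ is undersubscribed, $l$ is full, and $s$ is assigned to $l$ or
 is at least as good for $l$ as some student assigned to $l$;
 \item[(iii)] $p$ is full, and $s$ is at least as good for $l$ as some student
 assigned to $p$.
 \end{itemize}
\item[(2a)] $s$ is indifferent between $p$ and $M(s)$.
\item[(2b)] One of the following holds:
 \begin{itemize}
 \item[(i)] $p$ and $l$ are undersubscribed, and $s$ is not assigned to $l$;
 \item[(ii)] $p$ is undersubscribed, $l$ is full, $s$ is not assigned to $l$, and
 $l$ prefers $s$ to some student assigned to $l$;
 \item[(iii)] $p$ is full, and $l$ prefers $s$ to some student assigned to $p$.
 \end{itemize}
\end{itemize}
The matching $M$ is \emph{strongly stable} if no pair blocks it.
\end{definition}

\begin{definition}[K-stability \cite{Kam22}]\label{def:K}
\normalfont
\emph{K-stability} is defined in the same way, except that the condition ``$s$ is
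not assigned to $l$'' is deleted from (2b)(i) and (2b)(ii).
\end{definition}

This is Kamiyama's definition, applied to the matroid of admissible sets. Every
K-stable matching is strongly stable. The converse can fail: take a single
student who is indifferent between two projects of a lecturer of capacity $2$.

In a separated instance \emph{the two definitions coincide}, because (2a) then
implies that $s$ is not assigned to $l$. Separated instances include all
instances of {\sc hrt}, and all instances in which the students' lists are
strict.

A strongly stable matching $M$ is \emph{student-optimal} if, for every strongly
stable matching $M'$, each student $s$ assigned in $M'$ is assigned in $M$ to a
project at least as good as $M'(s)$. Student-optimal K-stable matchings are
defined likewise.

\section{Justification of the change in the statement}\label{sec:negative}

We first refute (B), using the instance in Fig.~\ref{fig:counter}. Round brackets
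denote ties.

\begin{figure}[h]
\centering
\begin{tabular}{l@{\qquad\qquad}l}
\hline
Student preferences & Lecturer preferences\\
$s_1$: $(p_1\;\;p_2)$ & $l$: $s_1\;\;s_2\;\;s_3\;\;s_4$\\
$s_2$: $(p_1\;\;p_2)$ & $l$ offers $p_1$ and $p_2$\\
$s_3$: $p_1$ & Project capacities: $c_{p_1}=c_{p_2}=2$\\
$s_4$: $p_2$ & Lecturer capacity: $d_l=4$\\
\hline
\end{tabular}
\caption{A counterexample to assertion (B).}\label{fig:counter}
\end{figure}

\begin{theorem}\label{thm:counter}
The instance in Fig.~\ref{fig:counter} has strongly stable matchings, but none of
them is student-optimal.
\end{theorem}

\begin{proof}
Consider $M_1=\{(s_1,p_2),(s_2,p_2),(s_3,p_1)\}$. Three acceptable pairs lie
outside it. The pairs $(s_1,p_1)$ and $(s_2,p_1)$ satisfy (2a) but not (2b),
because $p_1$ is undersubscribed and both students are assigned to $l$. The pair
$(s_4,p_2)$ satisfies (1a) but not (1b), because $p_2$ is full of better
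students. So $M_1$ is strongly stable. By the same argument, so is
$M_2=\{(s_1,p_1),(s_2,p_1),(s_4,p_2)\}$.

A student-optimal matching must therefore assign all four students. It then fills
$p_1$ with $s_3$ and one of $s_1,s_2$. The other of $s_1,s_2$ is assigned to
$p_2$, and she blocks with $p_1$ by (2a) and (2b)(iii). \qed
\end{proof}

The example also locates the error in~\cite{OM19}. Once $s_1$ and $s_2$ have
applied to $p_1$, the algorithm given there deletes $(s_3,p_1)$, although this
pair belongs to $M_1$. Thus \cite[Lemma~4]{OM19}, which says that no deleted pair
lies in a strongly stable matching, is false.

For (A) we use the following result of Horton and Kilakos~\cite{HK93}: given a
subdivision graph $H$ and a positive integer $k$, it is NP-complete to decide
whether $H$ has a maximal matching with at most $k$ edges.\footnote{The result is
stated for edge dominating sets. The minimum size of such a set equals the
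minimum size of a maximal matching~\cite{YG80}.} A \emph{subdivision graph} is
obtained from a graph by placing a new vertex in the middle of every edge.
Manlove \emph{et al.}~\cite{MIIMM02} used the same problem, and its exact-size
version, to prove hardness results for weak stability.

\begin{theorem}\label{thm:hard}
Deciding whether an instance of {\sc spa-st} has a strongly stable matching is
NP-complete. This holds even if there are two lecturers, every list is a single
tie, and no student lists more than two projects of one lecturer.
\end{theorem}

\begin{proof}
Membership in NP is clear. Let $(H,k)$ be as above, where $H$ has at least one
edge. We may assume that $k$ is at most the size of a maximum matching of $H$,
since lowering $k$ to that size does not change the answer. Switching along an
augmenting path keeps all matched vertices matched, so it preserves maximality.
The question is therefore whether $H$ has a maximal matching with \emph{exactly}
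$k$ edges.

Let $U$ be the set of subdividing vertices of $H$, and let $W$ be the set of its
other vertices. Lecturer $l_1$ has capacity $|W|$ and offers each $w\in W$ as a
project of capacity $1$. Lecturer $l_2$ offers one project $p_0$, and both have
capacity $|U|+1-k$. Each $u\in U$ is a student who lists $p_0$ and her two
neighbours in $H$. One further student lists only $p_0$. Every list, including
those of the lecturers, is a single tie. Hence (1b) always holds, while (2b)(ii)
and (2b)(iii) never do. So a matching is strongly stable if and only if it
assigns every student and no pair outside it satisfies (2b)(i).

Let $N$ be a maximal matching of $H$ with $k$ edges. Extend it by assigning the
remaining $|U|+1-k$ students to $p_0$. No pair at $p_0$ satisfies (2b)(i), since
$p_0$ is full. No pair at $l_1$ does, since $N$ is maximal. So the extension is
strongly stable.

Conversely, let $M$ be strongly stable and put $N=M[l_1]$, which is a matching of
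$H$. All students are assigned, so $|N|\ge k$. If $|N|>k$, then $p_0$ and $l_2$
are undersubscribed, and any student assigned to $l_1$ blocks with $p_0$. Thus
$|N|=k$. If an edge $uw$ of $H$ had both ends unmatched in $N$, then $w$ and
$l_1$ would be undersubscribed and $(u,w)$ would satisfy (2b)(i). So $N$ is
maximal. \qed
\end{proof}

The proof is unaffected if (2b)(iii) is weakened or removed. In particular, it
applies to the relaxed definition discussed in~\cite[Sect.~3]{OM19}. Under that
definition it is therefore NP-hard to find a largest strongly stable matching or
report that there is none, as was conjectured there.

\section{An algorithm for {\sc spa-st} under K-stability}\label{sec:alg}

In this section the instance is arbitrary and we work with K-stability. The
result for strong stability in separated instances is a special case.

\subsection{Definitions relating to the algorithm}

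The \emph{rank} $r(e)$ of a pair $e=(s,p)$ is the position of the tie containing
$s$ in the list of $p$'s lecturer, counted from the worst tie. Thus lecturers
prefer larger ranks. Let $q=\min\{n,\sum_l d_l\}$, so that every matching has at
most $q$ pairs.

Each student follows a fixed \emph{schedule} of applications. She takes the ties
of her list from best to worst. On each tie she spends $q+2$ \emph{rounds},
numbered $0,1,\dots,q+1$. In each round she applies once to every project in the
tie, in any order.

Once $s$ has applied to $p$, the pair $e=(s,p)$ is \emph{labelled}. Its
\emph{label} $\lambda(e)$ is the round of the latest such application, and its
\emph{weight} is
\[
 w(e)=\bigl(r(e),\lambda(e)\bigr).
\]
Weights are compared lexicographically, and the weight of a pair never decreases.

The algorithm maintains a set $G$ of labelled pairs. A pair of $G$ is \emph{firm}
if its label lies in $\{1,\dots,q\}$. A student is \emph{free} if she has no firm
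pair in $G$.

\subsection{Description of the algorithm}

In Algorithm~\ref{alg:main}, free students apply according to their schedules,
and an oversubscribed project or lecturer removes a lightest pair. All choices
left open are arbitrary.

\begin{algorithm}[h]
\caption{Deferred acceptance with rounds}\label{alg:main}
\begin{algorithmic}[1]
\State $G\gets\emptyset$
\While{some free student $s$ has not finished her schedule}
 \State $s$ makes her next application, say to $p$ in round $i$; let $l$ offer $p$
 \State $\lambda(s,p)\gets i$;\quad $G\gets G\cup\{(s,p)\}$
 \If{$p$ is oversubscribed in $G$}
  \State $p$ removes from $G$ a pair of least weight in $G[p]$
 \ElsIf{$l$ is oversubscribed in $G$}
  \State $l$ removes from $G$ a pair of least weight in $G[l]$
 \EndIf
\EndWhile
\If{every pair of $G$ is firm}
 \State \Return $G$
\Else
 \State \Return ``no K-stable matching exists''
\EndIf
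\end{algorithmic}
\end{algorithm}

The loop has at most $(q+2)m$ iterations. After each of them $G$ is admissible,
because at most one pair was added and a removal at $p$ also relieves $l$. Each
student has at most one firm pair in $G$, because only free students apply.

The two extreme rounds correspond to the two kinds of blocking pair. A pair with
label $0$ keeps out students who are worse than $s$, as (2b) requires. A pair
with label $q+1$ also keeps out firm pairs of students tied with $s$, as (1b)
requires. The rounds in between let students move around within their ties.

\subsection{Comparison with earlier algorithms}\label{sec:compare}

The algorithm of~\cite{OM19} uses bound edges, a reduced graph with dummy
students, maximum matchings, critical sets and five deletion rules, followed by a
separate construction of the output. The algorithm of~\cite{Kam22} has two nested
loops. The inner loop solves a matroid intersection problem and finds a minimal
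minimiser of a submodular function. The outer loop makes further deletions when a
previously deleted pair blocks. In both papers each kind of deletion needs its
own justification.

Here the label $q+1$ replaces the outer loop, since a pair that its student has
abandoned goes on competing for its place. Rounds $1,\dots,q$ replace the maximum
matchings and critical sets. One statement, Lemma~\ref{lem:main}, takes the place
of all the arguments about deletions.

The ingredients have precedents. The loop is the deferred acceptance procedure of
Gale and Shapley~\cite{GS62}, with the rejection rule of Abraham
\emph{et al.}~\cite{AIM07}. Letting a rejected proposer try again with higher
priority is an idea of Z.~Kir\'aly~\cite{Kir11}, who used it to approximate
maximum weakly stable matchings. Kavitha~\cite{Kav14} used many priority levels
for popular matchings, and Cs\'aji, T.~Kir\'aly and Yokoi~\cite{CKY22} used
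several ordered copies of each pair under matroid constraints. The reason that
$q$ rounds suffice resembles the bound on distance labels in the push--relabel
method~\cite{GT88}. The notion of covering used below is matroid span, which
Fleiner~\cite{Fle03} used to express stability. The final comparison of sizes, in
Lemma~\ref{lem:complete}, follows \cite[Lemmas~15 and~16]{Kam22}.

\subsection{Example algorithm execution}

Let $l_1$ offer $p_1$ and let $l_2$ offer $p_2$, with all capacities equal to
$1$. Student $s_1$ has the list $(p_1\;p_2)$, student $s_2$ lists only $p_1$, and
$l_1$ is indifferent between them. Here $q=2$.

First $s_1$ applies to both projects in round $0$ and to $p_1$ in round $1$,
which gives her a firm pair. Then $s_2$ applies to $p_1$. Her pair is removed in
round $0$ and, let us say, in round $1$, where the weights are equal. In round
$2$ it displaces $(s_1,p_1)$. Now $s_1$ resumes round $1$ and applies to $p_2$.
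Both remaining pairs are firm, and the output is $\{(s_1,p_2),(s_2,p_1)\}$.

If instead $l_1$ prefers $s_1$ to $s_2$, then all four applications of $s_2$
fail. The loop ends with $(s_1,p_2)$ still in $G$ with label $0$, and the
algorithm reports that no K-stable matching exists.

\subsection{Correctness of the algorithm}

An admissible set $X$ \emph{covers} a pair $e=(s,p)$ if $e\in X$, or $p$ is full
in $X$, or the lecturer of $p$ is full in $X$. It covers a set of pairs if it
covers each of them. If $X\subseteq Y$ and $Y$ is admissible, then $Y$ covers
everything that $X$ covers, and $X$ covers no pair of $Y\setminus X$.

Given a matching $M$, call $(s,p)\in E$ \emph{improving} if $s$ is unassigned or
prefers $p$ to $M(s)$. Call it \emph{neutral} if $s$ is assigned and $p$ lies in
the same tie as $M(s)$. In particular, the pairs of $M$ are neutral. We begin by
restating K-stability in these terms.

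\begin{lemma}\label{lem:char}
A matching $M$ is K-stable if and only if
\begin{itemize}
\item[(a)] every improving pair $e$ is covered by $\{f\in M: r(f)>r(e)\}$, and
\item[(b)] every neutral pair $e$ is covered by $\{f\in M: r(f)\ge r(e)\}$.
\end{itemize}
\end{lemma}

\begin{proof}
The pairs of $M$ satisfy (b) trivially. Let $e=(s,p)\notin M$, and let $l$ offer
$p$. Condition (1b) fails exactly when either $p$ is full of students better than
$s$, or $p$ is undersubscribed and $l$ is full of students better than $s$. We
may drop ``$p$ is undersubscribed'' from the second alternative, since for a full
$p$ the rest of that alternative implies the first. So (1b) fails exactly when
$\{f\in M:r(f)>r(e)\}$ covers $e$. The same argument, with ``at least as good
as'' in place of ``better than'', applies to (2b) as amended in
Definition~\ref{def:K}. \qed
\end{proof}

The next lemma turns covering into an inequality between sizes.

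\begin{lemma}\label{lem:count}
Let $X$ and $Y$ be admissible sets, partitioned as $X=X_0\cup X_1$ and
$Y=Y_0\cup Y_1$, where parts may be empty. If $Y_0$ covers $X_0$ and $X$ covers
$Y_1$, then $|Y_1|\le|X_1|$.
\end{lemma}

\begin{proof}
We show that $|Y_1[l]|\le|X_1[l]|$ for each lecturer $l$. If $l$ is full in
$Y_0$, then $Y_1[l]$ is empty. Otherwise each project $p$ of $l$ is full in $Y_0$
or satisfies $X_0[p]\subseteq Y_0[p]$. Hence $|X_0[v]|\le|Y_0[v]|$ whenever $v$
is $l$ or one of her projects. If such a $v$ is full in $X$, it follows that
\[
 |Y_1[v]|=|Y[v]|-|Y_0[v]|\le|X[v]|-|X_0[v]|=|X_1[v]|.
\]
This settles the case in which $l$ is full in $X$. If she is not, we sum over her
projects, and it remains to treat a project $p$ that is not full in $X$. A pair
of $Y_1[p]$ is covered by $X$, so it belongs to $X$. It is not covered by $Y_0$,
so it does not belong to $X_0$. Thus $Y_1[p]\subseteq X_1[p]$. \qed
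\end{proof}

We now record the usual invariant of deferred acceptance. For a weight $\tau$,
write $G^\tau=\{f\in G:w(f)\ge\tau\}$. All statements about $G$ refer to moments
between iterations, or after the last one.

\begin{lemma}\label{lem:inv}
\begin{itemize}
\item[(a)] Once a lecturer is full in $G^\tau$, she remains so. Once a project is
full in $G^\tau$, it or its lecturer is full in $G^\tau$ at all later times.
\item[(b)] Every labelled pair $e$ is covered by $G^{w(e)}$.
\end{itemize}
\end{lemma}

\begin{proof}
A project or lecturer that removes a pair $f$ has just gained a pair of weight at
least $w(f)$, and is left full in $G^{w(f)}$. So $|G^\tau[l]|$ never decreases
for a lecturer $l$. For a project $p$, the number $|G^\tau[p]|$ can decrease only
when its lecturer removes a pair of weight at least $\tau$, which leaves that
lecturer full in $G^\tau$. This proves (a).

Part (b) is trivial if $e\in G$. Otherwise $e$ was removed when it had its
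present weight. That left its project or lecturer full in $G^{w(e)}$, and (a)
applies. \qed
\end{proof}

The main step is to show that no student abandons a tie in which a K-stable
matching places her.

\begin{lemma}\label{lem:main}
Let $M$ be a K-stable matching. No student $s$ assigned in $M$ ever applies in
round $q+1$ of the tie containing $M(s)$.
\end{lemma}

\begin{proof}
Suppose otherwise, and stop just before the first such application, to be made by
$s^*$ say. At this moment $s^*$ is free. Every labelled pair is improving or
neutral for $M$, and the neutral ones have labels at most $q$. Let $M_i$ be the
set of labelled pairs of $M$ with label at least $i$. Let $N_i$ be the set of
neutral pairs of $G$ with label at least $i$. We claim that
\begin{equation}\label{eq:chain}
 |M_i|\;\le\;|N_i|\;\le\;|M_{i-1}|-1\qquad(1\le i\le q).
\end{equation}
This gives $|M_q|\le|M_0|-q\le|M|-q\le0$. But $s^*$ has completed round $q$, so
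$(s^*,M(s^*))\in M_q$, a contradiction. It remains to prove~\eqref{eq:chain}.

The pairs of $N_i$ are firm, so they belong to distinct students other than
$s^*$. Each of these students, and also $s^*$, has completed round $i-1$ of the
tie containing her project in $M$. Each therefore has a pair in $M_{i-1}$. This
proves the second inequality.

For the first, fix a rank $t$ and put
\begin{align*}
 X_1&=\{f\in N_i:r(f)=t\}, & X_0&=G^{(t,i)}\setminus X_1,\\
 Y_1&=\{f\in M_i:r(f)=t\}, & Y_0&=\{f\in M:r(f)>t\}.
\end{align*}
Both $X_0\cup X_1=G^{(t,i)}$ and $Y_0\cup Y_1\subseteq M$ are admissible. A pair
of $X_0$ either has rank greater than $t$, or has rank $t$ and is improving. In
both cases $Y_0$ covers it, by Lemma~\ref{lem:char}. A pair of $Y_1$ has weight
at least $(t,i)$, so $G^{(t,i)}$ covers it, by Lemma~\ref{lem:inv}(b).
Lemma~\ref{lem:count} gives $|Y_1|\le|X_1|$, and summing over $t$ gives
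$|M_i|\le|N_i|$. \qed
\end{proof}

The next two lemmas justify the test made after the loop.

\begin{lemma}\label{lem:sound}
If the algorithm returns $G$, then $G$ is a K-stable matching.
\end{lemma}

\begin{proof}
All pairs of $G$ are firm, so $G$ is a matching. An unassigned student has
finished her schedule. An assigned student $s$ has finished all ties better than
$G(s)$, and round $0$ of the tie containing $G(s)$.

So a pair $e$ that is improving for $G$ has label $q+1$. Since all labels in $G$
are at most $q$, we have $G^{w(e)}=\{f\in G:r(f)>r(e)\}$. A neutral pair $e$ is
labelled, and $G^{w(e)}\subseteq\{f\in G:r(f)\ge r(e)\}$. By
Lemma~\ref{lem:inv}(b), both conditions of Lemma~\ref{lem:char} hold. \qed
\end{proof}

\begin{lemma}\label{lem:complete}
Let $M$ be a K-stable matching. Then the algorithm returns $G$. Moreover, $G$
assigns the same students as $M$, and each such student $s$ finds $G(s)$ at least
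as good as $M(s)$.
\end{lemma}

\begin{proof}
Consider $G$ when the loop ends. By Lemma~\ref{lem:main}, every pair of $G$ is
improving or neutral for $M$. So $M$ covers $G$, by Lemma~\ref{lem:char}.
Lemma~\ref{lem:count}, with $X_1=M$, $Y_1=G$ and $X_0=Y_0=\emptyset$, gives
$|G|\le|M|$.

By Lemma~\ref{lem:main} again, none of the $|M|$ students assigned in $M$ has
finished her schedule. As the loop has ended, each of them has a firm pair in
$G$. These pairs must make up all of $G$, and each of them is improving or
neutral for $M$. \qed
\end{proof}

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:main} can be implemented to run in $O(qm)$ time.
\end{lemma}

\begin{proof}
We keep each student's position in her schedule, and a list of the free students
who have not finished. For each project or lecturer $v$, the pairs at $v$ have at
most $(q+2)|E[v]|$ possible weights. We store $G[v]$ in an array of doubly linked
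buckets, one for each possible weight, in increasing order. There are at most
$2(q+2)m$ buckets in all. One initial bucket sort of $E$ by rank numbers the
distinct ranks at each $v$ consecutively, in $O(m)$ time. Each iteration then
takes constant time, apart from the search for a lightest pair.

For that search, $v$ keeps a pointer, initially at its first bucket. Suppose that
a new pair $e$ makes $v$ remove a pair. If $e$ lies below the pointer, $v$
removes $e$. Otherwise $v$ advances the pointer to the first non-empty bucket,
and removes a pair from that bucket. This selects a lightest pair, provided that
between iterations no pair of $G[v]$ lies below the pointer. The proviso holds
initially. When the pointer stops at weight $\tau$, the removal leaves $v$ full
in $G^\tau$, so $G[v]\subseteq G^\tau$ from then on by Lemma~\ref{lem:inv}(a).

Pointers only move forwards, so all the searches together take $O(qm)$ time. \qed
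\end{proof}

Lemmas~\ref{lem:sound}--\ref{lem:time} give the corrected theorem. Its last
sentence holds because Definitions~\ref{def:strong} and~\ref{def:K} coincide on
separated instances.

\begin{theorem}\label{thm:main}
Given any instance of {\sc spa-st}, Algorithm~\ref{alg:main} decides whether a
K-stable matching exists in $O(qm)$ time, where
$q=\min\{n,\sum_l d_l\}\le m$. If one exists, every execution returns a K-stable
matching in which each assigned student has a project at least as good as in any
K-stable matching, and each unassigned student is unassigned in all K-stable
matchings. If no student is indifferent between two projects of the same
lecturer, the same holds with ``strongly stable'' in place of ``K-stable''.
\end{theorem}

\begin{remark}
The argument also proves the main theorem of~\cite{Kam22}. There the admissible
sets are the independent sets of an arbitrary matroid on $E$, given by an oracle,
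and the ranks come from a weak order on $E$. Take $q=n$, read ``spans'' for
``covers'', and whenever $G$ becomes dependent remove a lightest pair of its
unique circuit. Lemma~\ref{lem:char} then restates Kamiyama's definition.
Lemma~\ref{lem:count} holds because $Y_0\cup X_1$ spans the independent set $Y$.
Lemma~\ref{lem:inv}(b) holds because a removed pair is spanned by remaining pairs
of at least its weight, so the span of $G^\tau$ never shrinks.
Lemmas~\ref{lem:main}--\ref{lem:complete} are unchanged, and each of the at most
$(n+2)m$ iterations takes polynomial time.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under the definition of~\cite{OM19}, the existence of a strongly stable matching
can be decided in $O(nm)$ time when every student's tie contains at most one
project of each lecturer. It is NP-complete as soon as two are allowed. On an
instance that is not separated, a matching returned by Algorithm~\ref{alg:main}
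is still strongly stable, but a negative answer excludes only K-stable matchings.
It would be interesting to know whether the existence problem is fixed-parameter
tractable in the number of students who tie two projects of one lecturer.

\end{document}
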